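# A Power Series Algorithm of Order $r$ for Linear and Convex Quadratic Programming with $O(\sqrt n\,L/\log r)$ Iterations from a Well-Centered Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro, Adler and Resende showed that following the degree $r$ Taylor polynomial of the weighted barrier path solves a linear or convex quadratic program with $n$ variables and input size $L$ in $O((\sqrt n L)^{1+1/r})$ iterations from a well-centered start. This bound and the later ones for high order methods level off at $\sqrt n L$ as $r$ grows. By expanding in a power of the barrier parameter, we obtain $O(\sqrt n L/\log r)$ iterations for every $2\le r\le n$, under the same assumptions. An iteration still takes one factorization, $r$ back-solves and $O(n^3+n^2r)$ arithmetic operations. Our algorithm corrects the weights as it proceeds. If $r\ge\log^2(nL)$, the correction can be dropped, and the method then differs from theirs only in the constants that multiply the $r$ directions. We also show that the step size is of optimal order: no rule that computes a feasible iterate from a central point and the first $r$ derivatives of the path alone can guarantee to remove more than a fraction $O(\log r/\sqrt n)$ of the duality gap.

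## 1. Introduction

Interior point algorithms for linear and convex quadratic programming differ in how much they extract from one matrix factorization. Three groups are relevant here.

- (a) Newton path following algorithms compute one or two directions per factorization, e.g. [10], [13] and [17].
- (b) Power series algorithms compute $r$ Taylor coefficients of a curve through the current iterate and move along the truncated series, e.g. [6], [9], [14], [15] and [16].
- (c) Other algorithms reuse a factorization by means of low rank updates or an inner iterative method, e.g. [2], [3], [7] and [8].

The algorithms of group (a) need $O(\sqrt n L)$ iterations. For linear programs, Lee and Sidford [11] replace $n$ by the rank of the constraint matrix, at the price of polylogarithmic factors. The basic result for group (b) is due to Monteiro, Adler and Resende [14]. Their algorithm uses no centering and needs $O((\sqrt nL)^{1+1/r})$ iterations from a well-centered start. Potra [16] obtained $O(\sqrt nL)$ iterations for affine scaling methods of order $\Omega(\log(\sqrt nL))$ in a wide neighborhood, together with superlinear convergence. High order methods with centering approach or attain the same bound in wide neighborhoods [6] [15]. In all these results a high order serves to recover the bound of group (a). We know of no smaller bound of this kind for a power series algorithm of any order.

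We show that the number of iterations keeps decreasing with $r$, past $\sqrt nL$. Under the assumptions of [14], our algorithm needs
$$O\!\left(\frac{\sqrt n\,L}{\log r}\right)$$
iterations for every $2\le r\le n$, with the same work per iteration as in [14]. For $r=n$ this gives $O(\sqrt nL/\log n)$ iterations of $O(n^3)$ operations each. The algorithm has two versions. One steers the weights back to their initial values and attains the bound for all these $r$. The other uses no centering, moves along a fixed linear combination of the directions of [14], and attains the bound when $r\ge\log^2(nL)$.

We also prove that the factor $\log r$ is the right one. There are linear programs on which no feasible step from a certain central point, built from $r$ derivatives of the path, removes more than a fraction $O(\log r/\sqrt n)$ of the gap. For algorithms that combine these derivatives with constant coefficients, this gives a matching lower bound on the iterations needed for a prescribed gap reduction. We prove a weaker bound for adaptive coefficients of bounded size, when the derivatives are taken at central points.

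These results concern the iteration count of power series algorithms. They do not improve the best total operation counts, which belong to group (c). In particular, the recent linear programming algorithm of Jiang, Kyng and Zöcklein [7] has only logarithmically many outer iterations, each of which solves a nonlinear equation by a randomized inner method.

Several ideas come from earlier work. Sonnevend [18] proposed to exploit the analyticity of the central path by extrapolation. Karmarkar, Lagarias, Slutsman and Wang [9] observed that the choice of the expansion parameter matters in practice. Expansions in roots of the barrier parameter are used in [12] and [19] for fast local convergence, whereas we expand in a high power of it. Summing a series beyond its disc of convergence by a conformal change of variable is classical, as is the exponential cost of continuation along a strip (see [20]). Repeated constraints, which we use in the lower bounds, were used to steer the central path in [4]. The lower bounds of [1] and [4] concern piecewise linear trajectories.

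Section 2 reviews the algorithm of [14] and explains the change of variable. Section 3 gives the new algorithm and its analysis. Section 4 contains the lower bounds, and section 5 closes with some remarks.

## 2. Motivation

We keep most of the notation of [14]. For a vector $x$, $X$ is the diagonal matrix with diagonal $x$, and $e$ is the vector of ones. Products, quotients, real parts, imaginary parts and principal arguments of vectors are taken componentwise. We write $\ln$ and $\log$ for the natural and binary logarithms, and $\mathbb D$ for the open unit disc of the complex plane.

Let $A$ be an $m\times n$ matrix and let $Q$ be symmetric positive semidefinite. The problems to be solved are
$$\text{(P)}\quad \min\ c^Tx+\tfrac12x^TQx\quad\text{subject to } Ax=b,\ x\ge0,$$
$$\text{(D)}\quad \max\ b^Ty-\tfrac12x^TQx\quad\text{subject to } -Qx+A^Ty+z=c,\ z\ge0.$$
Linear programming is the case $Q=0$. For integer data, $L$ denotes the input size. A point $w=(x,y,z)$ is *feasible* if $x,z\ge 0$ and
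$$Ax=b,\qquad -Qx+A^Ty+z=c. \tag{1}$$
Its duality gap is then $x^Tz$. Let $W$ be the set of feasible points with $x,z>0$, and let $f(w)=XZe$.

**Assumptions 2.1:** (a) A point $w^0\in W$ is known. (b) $A$ has rank $m$.

All directions in this paper solve the homogeneous system
$$A\,\delta x=0,\qquad -Q\,\delta x+A^T\delta y+\delta z=0. \tag{2}$$
Every real or complex solution of (2) satisfies
$$\overline{\delta x}^{\,T}\delta z=\overline{\delta x}^{\,T}Q\,\delta x\ge0. \tag{3}$$

The central path consists of the points $w(\mu)\in W$ with $f(w(\mu))=\mu e$, $\mu>0$. The weighted barrier path through $w\in W$ consists of the points of $W$ at which $f$ equals $(1+t)f(w)$, $t>-1$. Its Taylor series is $w+\sum_{l\ge1}t^l\Delta^{(l)}w$, where $\Delta^{(l)}w$ solves (2) and
$$Z\Delta^{(l)}x+X\Delta^{(l)}z=\begin{cases}f(w)&\text{if } l=1,\\[2pt] -\sum_{j=1}^{l-1}\Delta^{(j)}x\,\Delta^{(l-j)}z&\text{if } l\ge2.\end{cases} \tag{4}$$
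The algorithm of [14] repeats the step
$$\hat w=w+\sum_{l=1}^r(-\alpha)^l\Delta^{(l)}w \tag{5}$$
with a constant step size $\alpha$. Writing $f_{\max}$ and $f_{\min}$ for the extreme components of $f$, its complexity is as follows.

**Theorem 2.2** ([14], theorem 4.6): *Suppose that*
$$f_{\max}(w^0)=2^{O(L)},\qquad f_{\max}(w^0)/f_{\min}(w^0)=O(1). \tag{6}$$
*For a suitable $\alpha$, iteration (5) solves (P) and (D) in $O((\sqrt nL)^{1+1/r})$ iterations.*

By a *well-centered start* we mean a point $w^0\in W$ satisfying (6). One is available after the usual augmentation of the problem [13].

The estimate of $\Delta^{(l)}w$ in [14] grows like $(4\sqrt n)^l$ at a central point. It therefore justifies only steps $\alpha=O(1/\sqrt n)$, however large $r$ is. But the path has no singularity on the real interval $-1<t\le0$ along which we want to travel. This suggests replacing the disc of convergence by a thin region around that interval. We substitute
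$$1+t=(1-\zeta)^{1/N},\qquad \zeta\in\mathbb D, \tag{7}$$
with an integer $N$ of order $\sqrt n$. We shall prove that the path is holomorphic on all of $\mathbb D$ as a function of $\zeta$, and that its scaled Taylor coefficients are square summable. The series of degree $r$ is then accurate at a point $\zeta=\rho$ for which $1-\rho$ is a negative power of $r$. The corresponding step size $\alpha$, defined by
$$(1-\alpha)^N=1-\rho, \tag{8}$$
is of order $\log r/\sqrt n$.

In terms of the old directions, truncating the series in $\zeta$ gives
$$\hat w=w+\sum_{l=1}^r\omega_l\,(-\alpha)^l\Delta^{(l)}w, \tag{9}$$
where $\omega_l\alpha^l$ is the value at $\rho$ of the degree $r$ Taylor polynomial of $(1-(1-\zeta)^{1/N})^l$. This function has nonnegative Taylor coefficients and equals $\alpha^l$ at $\rho$, so $0\le\omega_l\le1$. Thus (9) is step (5) with a larger step size and with each term damped by a constant.

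## 3. The Algorithm and Convergence Result

We take the initial products as reference weights, and set
$$s=f(w^0),\qquad \nu=\frac{e^Ts}{\min_i s_i},\qquad N=\lceil 8\sqrt\nu\,\rceil,\qquad \|u\|_s=\Big(\frac{\sum_i s_i|u_i|^2}{\min_i s_i}\Big)^{1/2}.$$
Then $n\le\nu\le n f_{\max}(w^0)/f_{\min}(w^0)$ and $\|e\|_s=\sqrt\nu$. We often use the inequalities $\|u\|_\infty\le\|u\|_s$ and $\|uv\|_s\le\|u\|_\infty\|v\|_s$.

The algorithm maintains a point $w\in W$ and a scalar $\mu>0$ such that $f(w)$ is close to $\mu s$. A switch $\sigma\in\{0,1\}$ says whether the deviation is corrected. Given $\rho\in(0,1)$, the target curve for the products is
$$p(\zeta)=(1-\zeta)^{1/N}\Big[f(w)+\sigma\,\frac{\zeta}{\rho}\,\big(\mu s-f(w)\big)\Big]. \tag{10}$$
Its Taylor coefficients of order $l\ge 1$ are $p^{(l)}=\beta_lf(w)+\sigma\rho^{-1}\beta_{l-1}(\mu s-f(w))$, where $\beta_0=1$ and $\beta_l=\beta_{l-1}(l-1-1/N)/l$. The direction $\delta^{(l)}w$ is the solution of (2) and
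$$Z\,\delta^{(l)}x+X\,\delta^{(l)}z=p^{(l)}-\sum_{j=1}^{l-1}\delta^{(j)}x\;\delta^{(l-j)}z. \tag{11}$$
With $\alpha$ as in (8), one iteration sets
$$\hat w=w+\sum_{l=1}^r\rho^l\,\delta^{(l)}w,\qquad \hat\mu=(1-\alpha)\mu. \tag{12}$$
For $\sigma=0$ this is step (9).

The $r$ linear systems share the matrix of (4), which is nonsingular by lemma 3.5 below. An iteration therefore takes one factorization, $r$ back-solves, and $O(nr^2)$ operations for the right hand sides. The total is $O(n^3+n^2r+nr^2)$, which is $O(n^3+n^2r)$ for $r\le n$.

It remains to choose $\rho$. Let $\epsilon\in(0,(x^0)^Tz^0]$ be the tolerance for the duality gap, and put
$$T=\ln\frac{2(x^0)^Tz^0}{\epsilon},\qquad \tau=\begin{cases}1/25&\text{if }\sigma=1,\\[2pt] 1/(14(NT+1))&\text{if }\sigma=0.\end{cases}$$
We let $\rho$ be the largest number in $(0,1)$ such that
$$\rho^r\le\tau(1-\rho). \tag{13}$$
The constants $\rho$ and $\alpha$ are computed once. Corollary 3.2 uses only the inequality (13), so $\alpha$ may be rounded down to a nearby rational number, with $\rho$ adjusted by (8).

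> **procedure** ReparameterizedSeries $(A,b,c,Q,\epsilon,w^0,r,\sigma)$
>
> 1. Compute $s$, $N$, $\rho$ and $\alpha$. Set $k:=0$ and $\mu_0:=1$.
> 2. If $(x^k)^Tz^k\le\epsilon$, return $w^k$.
> 3. Compute $\delta^{(1)}w,\dots,\delta^{(r)}w$ from (2) and (11), with $w=w^k$ and $\mu=\mu_k$.
> 4. Set $w^{k+1}:=w^k+\sum_{l=1}^r\rho^l\delta^{(l)}w$ and $\mu_{k+1}:=(1-\alpha)\mu_k$.
> 5. Set $k:=k+1$ and go to 2.

*Algorithm 3.1 - The Reparameterized Power Series Algorithm of Order $r$*

We first state what one iteration does and draw the consequences. The proof is at the end of the section.

**Theorem 3.1:** *Let $w\in W$, $\mu>0$ and $\rho\in(0,1)$. Write $f(w)=\mu s(e+d)$ and assume that*
$$\|d\|_\infty\le 1/6\ \text{ if }\sigma=0,\qquad\quad \|d\|_s\le\rho/12\ \text{ if }\sigma=1. \tag{14}$$
*Let $\hat w$ and $\hat\mu$ be given by (12), and let $E=\rho^{r+1}/(1-\rho)$. Then:*

*(a) $\sum_{l=1}^\infty\|X^{-1}\delta^{(l)}x\|_s^2\le1$ and $\sum_{l=1}^\infty\|Z^{-1}\delta^{(l)}z\|_s^2\le1$.*

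*(b) $f(\hat w)=\hat\mu\, s\,(e+(1-\sigma)d)(e+u)(e+v)$ for some real vectors $u,v$ with $\|u\|_s,\|v\|_s\le E$.*

*(c) If $E<1$, then $\hat w\in W$.*

Part (a) takes the place of the exponentially growing estimate of [14]. Because of it, the error $E$ does not depend on $n$, and $\rho$ can approach 1 as $r$ grows.

**Corollary 3.2:** *Let $\rho$ satisfy (13), let $\lambda=-\ln(1-\rho)$, and let $K=\lceil NT/\lambda\rceil$. Every iterate $w^k$ of algorithm 3.1 with $k\le K$ lies in $W$, and $f(w^k)=\mu_ks(e+d^k)$ with $d^k$ satisfying (14). The algorithm stops after at most $K$ iterations.*

**Proof:** By (13), $E\le\tau\rho<1$. We use induction on $k$, starting from $d^0=0$. If the claim holds up to some $k<K$, then $w^{k+1}\in W$ by theorem 3.1(c).

Suppose that $\sigma=1$. Theorem 3.1(b) gives $d^{k+1}=u+v+uv$, and so
$$\|d^{k+1}\|_s\le2E+E^2\le\Big(\frac2{25}+\frac1{625}\Big)\rho\le\frac\rho{12}.$$

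Suppose that $\sigma=0$. By theorem 3.1(b), each $1+d_i^{k+1}$ is a product of at most $2K$ numbers in $[1-E,1+E]$. Since $\lambda\ge\rho$,
$$2KE\le2\tau\rho\,(NT/\lambda+1)\le2\tau(NT+1)=1/7.$$
Hence $6/7\le1+d_i^{k+1}\le\exp(1/7)<7/6$, and (14) holds again.

Finally, $\mu_K=\exp(-K\lambda/N)\le\exp(-T)$. If iteration $K$ is reached, then $(x^K)^Tz^K\le\frac76\mu_K\,e^Ts\le\epsilon$. $\square$

**Corollary 3.3:** *Let $\Lambda=\ln(1/\tau)$. For every $r\ge1$ and every $w^0\in W$, the number of iterations of algorithm 3.1 is at most*
$$1+\frac{18\sqrt\nu\;T}{\max\{\tau^{1/r},\ \ln(r/\Lambda)\}}. \tag{15}$$

**Proof:** The number $\tau^{1/r}/2$ satisfies (13), so $\lambda\ge\rho\ge\tau^{1/r}/2$. The largest $\rho$ satisfies (13) with equality, that is, $r\ln(1/\rho)=\Lambda+\lambda$. Since $\ln(1/\rho)\ge1-\rho=\exp(-\lambda)$ and $\Lambda\ge1$, we obtain
$$r\le(\Lambda+\lambda)\exp(\lambda)\le\Lambda\exp(2\lambda).$$
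Thus $\lambda\ge\frac12\ln(r/\Lambda)$. Now apply corollary 3.2 with $N\le9\sqrt\nu$. $\square$

As in [14], we use the fact that a feasible point whose gap is below a suitable $\epsilon=2^{-O(L)}$ can be rounded to exact solutions of (P) and (D) in $O(n^3)$ operations (see also [10] and [13]). This leads to our main result.

**Theorem 3.4:** *Let assumptions 2.1 and condition (6) hold, and let $r\ge2$. Algorithm 3.1 solves (P) and (D) in*
$$O\big(\lceil\sqrt n\,L/\log r\rceil\big)$$
*iterations in each of the following cases:*

*(a) $\sigma=1$;*

*(b) $\sigma=0$ and $r\ge\log^2(nL)$.*

*For $\sigma=0$ and smaller $r$, it needs $O((\sqrt nL)^{1+1/r})$ iterations. An iteration takes $O(n^3+n^2r)$ arithmetic operations if $r\le n$, and $O(nr^2)$ if $r>n$.*

**Proof:** By (6) and the choice of $\epsilon$, we have $\nu=O(n)$ and $T=O(L)$. In case (a), the denominator in (15) is at least $\max\{1/25,\ln(r/\ln25)\}=\Omega(\log r)$.

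If $\sigma=0$, then $1/\tau=O(\sqrt nL)$, and the term $\tau^{1/r}$ in (15) gives $O((\sqrt nL)^{1+1/r})$ iterations for every $r$. In case (b), moreover, $\Lambda=O(\log(nL))=O(\sqrt r)$. Therefore $\tau^{1/r}=\exp(-\Lambda/r)=\Omega(1)$ and $\ln(r/\Lambda)\ge\frac12\ln r-O(1)$. The larger of these two numbers is $\Omega(\log r)$. The operations were counted after (12). $\square$

The proof of theorem 3.1 rests on four lemmas. The first three construct a complex curve with products $p(\zeta)$, and the fourth bounds its Taylor coefficients. Let $\mathcal C$ be the set of complex solutions $w$ of (1) for which every $x_i$ and $z_i$ is nonzero and has its argument in $(-\pi/4,\pi/4)$. This set contains $W$. It is an open convex subset of a complex affine space of dimension $n$.

**Lemma 3.5:** *At every point of $\mathcal C$, the derivative $\delta w\mapsto Z\,\delta x+X\,\delta z$ of $f$ is nonsingular on the solution space of (2). The set $f(\mathcal C)$ is open in $\mathbb C^n$, and $f:\mathcal C\to f(\mathcal C)$ has a holomorphic inverse.*

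**Proof:** Let $w\in\mathcal C$, and let $\delta w$ solve (2) and $Z\,\delta x+X\,\delta z=0$. By (3),
$$0\le\overline{\delta x}^{\,T}\delta z=-\sum_i\frac{z_i}{x_i}\,|\delta x_i|^2 .$$
Each $z_i/x_i$ has positive real part, so $\delta x=0$. Then $\delta z=0$, and $\delta y=0$ by the rank assumption.

Because $f$ is quadratic, $f(w)-f(w')$ equals the derivative at $(w+w')/2$ applied to $w-w'$. Since $\mathcal C$ is convex, $f$ is injective on $\mathcal C$. The holomorphic inverse function theorem gives the rest. $\square$

**Lemma 3.6:** *Let $w\in\mathcal C$ and $p=f(w)$. Suppose that, for some $\kappa>0$,*
$$\tfrac56\kappa s_i\le|p_i|\le\tfrac76\kappa s_i\quad(i=1,\dots,n),\qquad \|\arg p\|_s\le\tfrac3{10}. \tag{16}$$
*Then $\|\arg x\|_s\le\pi/8$, $\|\arg z\|_s\le\pi/8$, and*
$$\sum_i\big(z_i^0|x_i|+x_i^0|z_i|\big)\le2\Big(e^Ts+\sum_i|p_i|\Big). \tag{17}$$

**Proof:** Let $\theta=\arg p=\arg x+\arg z$ and $\psi=(\arg x-\arg z)/2$. Then $\arg x=\theta/2+\psi$, $\arg z=\theta/2-\psi$ and $|\psi_i|<\pi/4$. The vector $\operatorname{Im}w$ solves (2), so (3) gives
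$$0\le(\operatorname{Im}x)^T\operatorname{Im}z=\sum_i|p_i|\sin\Big(\frac{\theta_i}2+\psi_i\Big)\sin\Big(\frac{\theta_i}2-\psi_i\Big)=\sum_i|p_i|\Big(\sin^2\frac{\theta_i}2-\sin^2\psi_i\Big).$$
We have $\sin^2\psi_i\ge8\psi_i^2/\pi^2$ and $\sin^2(\theta_i/2)\le\theta_i^2/4$. With (16) this yields
$$\|\psi\|_s^2\le\frac75\cdot\frac{\pi^2}{32}\,\|\theta\|_s^2\le\frac49\,\|\theta\|_s^2 .$$
Hence $\|\theta/2\pm\psi\|_s\le\frac3{20}+\frac15<\frac\pi8$.

The vector $\operatorname{Re}w-w^0$ also solves (2). By (3),
$$(z^0)^T\operatorname{Re}x+(x^0)^T\operatorname{Re}z\le e^Ts+(\operatorname{Re}x)^T\operatorname{Re}z\le e^Ts+\sum_i|p_i|.$$
This implies (17), because $|x_i|\le2\operatorname{Re}x_i$ and $|z_i|\le2\operatorname{Re}z_i$ on $\mathcal C$. $\square$

**Lemma 3.7:** *Under the hypotheses of theorem 3.1, there is a holomorphic map $\tilde w:\mathbb D\to\mathcal C$ with $f(\tilde w(\zeta))=p(\zeta)$. For all $\zeta\in\mathbb D$ it satisfies*
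$$\tilde w(\zeta)=w+\sum_{l=1}^\infty\zeta^l\,\delta^{(l)}w,\qquad \|\arg\tilde x(\zeta)\|_s\le\frac\pi8,\qquad\|\arg\tilde z(\zeta)\|_s\le\frac\pi8 .$$

**Proof:** We first check that $p(\zeta)$ satisfies (16). By (10),
$$p(\zeta)=\mu(1-\zeta)^{1/N}s\,(e+g),\qquad g=(1-\sigma\zeta/\rho)\,d .$$
For both values of $\sigma$, (14) gives $\|g\|_\infty\le1/6$ and $\|\operatorname{Im}g\|_s\le1/12$. So the first part of (16) holds with $\kappa=\mu|1-\zeta|^{1/N}$. Also $|\arg(1+g_i)|\le\frac65|\operatorname{Im}g_i|$ and $|\arg(1-\zeta)|<\pi/2$. Therefore
$$\|\arg p(\zeta)\|_s\le\frac{\pi\sqrt\nu}{2N}+\frac1{10}\le\frac\pi{16}+\frac1{10}<\frac3{10}.$$

Let $U=\{\zeta\in\mathbb D: p(\zeta)\in f(\mathcal C)\}$. This set contains $0$ and is open by lemma 3.5. To see that it is closed in $\mathbb D$, let $\zeta_j\in U$ converge to $\zeta\in\mathbb D$, and consider the points $f^{-1}(p(\zeta_j))$. Their $x$ and $z$ parts are bounded by (17). Their $y$ parts are then bounded by (1) and the rank assumption. A limit point $w^*$ solves (1) and has $f(w^*)=p(\zeta)$, so no $x_i^*$ or $z_i^*$ vanishes. By lemma 3.6 and continuity, the arguments of these numbers lie in $[-\pi/8,\pi/8]$. Hence $w^*\in\mathcal C$ and $\zeta\in U$.

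It follows that $U=\mathbb D$. The map $\tilde w=f^{-1}\circ p$ is holomorphic, has $\tilde w(0)=w$, and obeys the bounds on the arguments by lemma 3.6. Comparing coefficients in (1) and in $\tilde x\tilde z=p$ shows that its Taylor coefficients solve (2) and (11). These systems have unique solutions by lemma 3.5. $\square$

The last lemma uses the classical fact that conjugate Fourier series without constant terms have the same mean square [5].

**Lemma 3.8:** *Let $h(\zeta)=e+\sum_{l\ge1}h^{(l)}\zeta^l$ be holomorphic on $\mathbb D$, with $h^{(l)}\in\mathbb R^n$. Suppose that no component of $h$ has a zero and that $\|\arg h(\zeta)\|_s\le\pi/8$ on $\mathbb D$. Then $\sum_{l\ge1}\|h^{(l)}\|_s^2\le1$. For $\rho\in(0,1)$ we have $h(\rho)>0$ and*
$$e+\sum_{l=1}^rh^{(l)}\rho^l=h(\rho)(e+u)\quad\text{with}\quad\|u\|_s\le\frac{\rho^{r+1}}{1-\rho}.$$

**Proof:** Let $a=\tan(\pi/8)=\sqrt2-1$. By convexity, $|\tan\phi|\le(8a/\pi)|\phi|$ for $|\phi|\le\pi/8$. Hence $\|\tan\arg h\|_s\le a$. Since $\operatorname{Im}h=(\operatorname{Re}h)\tan\arg h$, we have
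$$\|\operatorname{Im}h\|_s\le a\,\|\operatorname{Re}h\|_\infty\le a\,\big(1+\|\operatorname{Re}h-e\|_s\big). \tag{18}$$
At the point with modulus $R<1$ and argument $\phi$,
$$\operatorname{Re}h-e=\sum_{l\ge1}h^{(l)}R^l\cos l\phi,\qquad \operatorname{Im}h=\sum_{l\ge1}h^{(l)}R^l\sin l\phi .$$
By Parseval's identity, $\|\operatorname{Re}h-e\|_s$ and $\|\operatorname{Im}h\|_s$ have the same root mean square $H$ over $\phi$, and $2H^2=\sum_l\|h^{(l)}\|_s^2R^{2l}$. Minkowski's inequality and (18) give $H\le a(1+H)$. Thus $H\le a/(1-a)=1/\sqrt2$. Letting $R\to1$ proves the first claim.

By the Cauchy-Schwarz inequality,
$$\Big\|\sum_{l>r}h^{(l)}\rho^l\Big\|_s\le\frac{\rho^{r+1}}{\sqrt{1-\rho^2}}.$$
Each $h_i(\rho)$ is real, and it is positive by the bound on its argument. The function $\operatorname{Re}(h_i^2)$ is positive and harmonic on $\mathbb D$, with value 1 at the origin. Harnack's inequality gives $h_i(\rho)^2\ge(1-\rho)/(1+\rho)$. Dividing the tail of the series by $h(\rho)$ yields the bound on $u$. $\square$

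**Proof (Theorem 3.1):** Take $\tilde w$ from lemma 3.7. Its Taylor coefficients are real, because (2) and (11) are real systems. Applying lemma 3.8 to $X^{-1}\tilde x$ and $Z^{-1}\tilde z$ gives (a), and also
$$\hat x=\tilde x(\rho)(e+u),\qquad\hat z=\tilde z(\rho)(e+v),\qquad\|u\|_s,\|v\|_s\le E,$$
with $\tilde x(\rho)>0$ and $\tilde z(\rho)>0$. Part (b) follows from $\tilde x(\rho)\tilde z(\rho)=p(\rho)=\hat\mu s(e+(1-\sigma)d)$. If $E<1$, then $\hat x$ and $\hat z$ are positive. Since every direction solves (2), $\hat w$ solves (1), and (c) follows. $\square$

## 4. Lower Bounds for Steps of Order $r$

One might hope to go further with a better change of variable, with Padé approximants, or with a search over the span of the $r$ directions. We show that none of these guarantees a step longer than ours by more than a constant factor. Throughout this section $Q=0$.

**Theorem 4.1:** *Let $r\ge1$, $k=\lceil\log(r+1)\rceil+1$ and $n\ge4k+1$. There are two linear programs with $n$ variables that satisfy assumptions 2.1, have a common central point $w$, and have the same directions $\Delta^{(1)}w,\dots,\Delta^{(r)}w$ there, such that every point $\hat w$ feasible for both satisfies*
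$$\hat x^T\hat z\ge\Big(1-\frac{9k}{\sqrt n}\Big)x^Tz. \tag{19}$$
*In particular, for either program, (19) holds at every feasible point of $w+\operatorname{span}\{\Delta^{(1)}w,\dots,\Delta^{(r)}w\}$.*

A rule that sees only $w$ and these directions returns the same point for both programs. If the rule always returns a feasible point, it is therefore subject to (19), whether it is linear or not. For rules such as (5) and (9), the bound applies at every iteration.

**Corollary 4.2:** *Let $k$ be as above and let $n\ge(18k)^2$. Let $\gamma_1,\dots,\gamma_r$ be constants such that the step*
$$\hat w=w+\sum_{l=1}^r\gamma_l\,\Delta^{(l)}w \tag{20}$$
*is feasible from every central point of every linear program with $n$ variables. On any such program, repeating (20) takes at least $\frac{\sqrt n}{18k}\ln\frac{(x^0)^Tz^0}{\epsilon}$ iterations to reach gap $\epsilon$.*

**Proof:** Since $Q=0$, (2) gives $(\Delta^{(j)}x)^T\Delta^{(l)}z=0$ for all $j,l\ge1$. Summing the components of (4) then shows that $\hat x^T\hat z=(1+\gamma_1)x^Tz$ for every program and every $w\in W$. By theorem 4.1, $1+\gamma_1\ge1-9k/\sqrt n\ge\exp(-18k/\sqrt n)$. $\square$

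For a central start and $r\ge\Lambda^2$, corollary 3.3 shows that the version $\sigma=0$ of algorithm 3.1 attains this order of iterations. The next result allows adaptive coefficients. It shows that the obstruction can persist along a whole stretch of the central path.

**Theorem 4.3:** *Let $n=3M^2+2M$ for a positive integer $M$. There is a linear program with $n$ variables that has the following properties for all $r\ge1$ and $B\ge1$.*

*(a) Let $w=w(\mu)$ with $0<\mu\le1$. Every feasible point of the form (20) with all $|\gamma_l|\le2^B$ satisfies $b^T\hat y\le b^Ty+O(\sqrt n\log(nrB))$.*

*(b) Suppose that an algorithm starts at $w(1)$ and alternates such steps with free moves to central points $w(\mu)$, $\mu\le1$, whose dual objective value does not exceed the best one found so far. Then it needs $\Omega(\sqrt n/\log(nrB))$ steps to divide the gap by 10.*

Both theorems use one family of programs, in which each variable is roughly the square of the preceding one when that one is small. For positive integers $M$ and $k$, let (D) be the following problem in the variables $y_0,\dots,y_k$:
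$$\begin{aligned}\text{maximize}\quad&My_0\\ \text{subject to}\quad&y_0\le M&&(M^2\text{ copies}),\\&y_j\le M&&(2M\text{ copies for each } j=1,\dots,k),\\&y_{j-1}\le1+y_j,\quad -y_{j-1}\le1+y_j&&(j=1,\dots,k).\end{aligned} \tag{21}$$
We may append copies of the constraint $0\le1$, so the number $n$ of primal variables can be any integer $n\ge M^2+2k(M+1)$. The matrix $A$ has full row rank. The optimal value is $M^2$, attained at $y=Me$. Adding constraints shows that every dual feasible $\hat y$ satisfies
$$\hat y_0\le j+\hat y_j\qquad(j=0,\dots,k). \tag{22}$$
Denote the slacks of the last group of constraints by $a_j=1+y_j-y_{j-1}$ and $a_j'=1+y_j+y_{j-1}$, and put
$$G_j=\frac1{a_j}-\frac1{a_j'}=\frac{2y_{j-1}}{a_ja_j'}\quad(1\le j\le k),\qquad G_{k+1}=0 .$$

**Lemma 4.4:** *The central path of (21) exists and has $y(1)=0$. Along it, for $1\le j\le k$,*
$$\frac1{a_j}+\frac1{a_j'}=\frac{2M}{M-y_j}+G_{j+1}, \tag{23}$$
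$$y_j\left[\frac{M+1}{M-y_j}+\frac{1+y_j}{a_{j+1}a_{j+1}'}\right]=\frac{y_{j-1}^2}{a_ja_j'}, \tag{24}$$
*where the second term in the bracket is absent for $j=k$. Moreover, $y_j\ge0$ for $j\ge1$, and $y_j\le2y_{j-1}^2$ whenever $|y_{j-1}|\le1/2$. If $\mu\le1$, then also $y_0\ge0$.*

**Proof:** A strictly feasible $y$ is central with parameter $\mu$ exactly when $x=\mu Z^{-1}e$ solves $Ax=b$. For $j\ge1$, the row of this system that belongs to $y_j$ is (23). The row that belongs to $y_0$ is
$$\frac{M^2}{M-y_0}+G_1=\frac M\mu. \tag{25}$$
These equations hold for $y=0$ and $\mu=1$. Hence $W$ is nonempty and $y(1)=0$.

To obtain (24), subtract $2/(1+y_j)$ from both sides of (23), multiply by $(1+y_j)/2$, and use $a_ja_j'=(1+y_j)^2-y_{j-1}^2$. Since $1+y_j=(a_j+a_j')/2>0$, the bracket in (24) is positive. Thus $y_j\ge0$, and the bracket is then at least 1. If $|y_{j-1}|\le1/2$, then $a_ja_j'\ge3/4$, and so $y_j\le2y_{j-1}^2$. Finally, $y_0<0$ makes the left side of (25) smaller than $M$, which forces $\mu>1$. $\square$

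**Proof (Theorem 4.1):** Let $M\ge1$ be the largest integer with $M^2+2k(M+1)\le n$. The first program is (21), padded to $n$ constraints. The second is obtained by exchanging the two constraints with slacks $a_k$ and $a_k'$. Let $w=w(1)$, so that $x^Tz=n$.

As $\mu\to1$, we have $y_0=O(|\mu-1|)$, and lemma 4.4 gives $y_{k-1}=O(|\mu-1|^{2^{k-1}})$. The two central paths differ only by the exchange of $a_k$ with $a_k'$ in $z$, and of $\mu/a_k$ with $\mu/a_k'$ in $x$. Since $a_k'-a_k=2y_{k-1}$ and $2^{k-1}>r$, the paths have the same Taylor coefficients at $\mu=1$ through order $r$.

Let $\hat w$ be feasible for both programs. One component of $\hat z$ then equals both $1+\hat y_k-\hat y_{k-1}$ and $1+\hat y_k+\hat y_{k-1}$, so $\hat y_{k-1}=0$. By (22), $\hat y_0\le k$. Weak duality gives $c^T\hat x\ge M^2$, and hence $\hat x^T\hat z\ge M^2-Mk$. The maximality of $M$ gives $n\le M^2+2M+2kM+4k$. Therefore
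$$x^Tz-\hat x^T\hat z\le2M+3kM+4k\le9kM\le9k\sqrt n,$$
which is (19). A point of $w+\operatorname{span}\{\Delta^{(1)}w,\dots,\Delta^{(r)}w\}$ solves (1) for both programs. If it is feasible for one of them, it is thus feasible for both. $\square$

**Proof (Theorem 4.3):** Take (21) with $k=M$ and no padding, so that $n=3M^2+2M$. Fix $\mu\le1$ and $w=w(\mu)$. All $y_j$ and $G_j$ are nonnegative by lemma 4.4. Let $J$ be the first index with $y_J\le1/10$, or $J=k$ if there is none. We show that $J$ is not much larger than $y_0$, and that $\hat y_0$ is not much larger than $J$.

For $1\le j\le J$ we have $a_j'\ge11/10$, and (23) gives
$$G_j=G_{j+1}+\frac{2M}{M-y_j}-\frac2{a_j'}\ge G_{j+1}+\frac2{11}.$$
Hence $1/a_j\ge G_j\ge\frac2{11}(J-j+1)$. Since $\sum_{j=1}^Ja_j=J+y_J-y_0$, it follows that
$$J\le y_0+\tfrac{11}2(1+\ln M). \tag{26}$$

Let $N=\lceil8\sqrt n\,\rceil$ and $q=\lceil\log(B+r\log(400N))\rceil$. We claim that
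$$\hat y_0\le J+q+1. \tag{27}$$
If $J+q>k$, this follows from $\hat y_0\le M=k$. So assume that $J+q\le k$. Then $J<k$, and lemma 4.4 gives $0\le y_j\le1/10$ for all $j\ge J$.

Apply theorem 3.1(a) and lemma 3.7 with $w$ in the role of $w^0$, and with $\sigma=0$ and $d=0$. For complex $t$ with $|t|\le1/(200N)$, the number $\zeta=1-(1+t)^N$ satisfies (7), and $|\zeta|\le\exp(1/200)-1\le1/150$. The point $\tilde w(\zeta)$ is thus a holomorphic function of $t$ on a neighborhood of this disc, with Taylor coefficients $\Delta^{(l)}w$. By theorem 3.1(a) and the Cauchy-Schwarz inequality,
$$|\tilde z_i/z_i-1|\le|\zeta|/\sqrt{1-|\zeta|^2}\le1/100 .$$
Now $y_j=(a_j+a_j')/2-1$ and $y_{j-1}=(a_j'-a_j)/2$, and $a_j+a_j'\le2.2$ for $j>J$. It follows that $|\tilde y_j|\le0.1+0.011<1/8$ for $J\le j\le k$.

Equation (24) also holds at $\tilde w$ for $J<j\le k$, by the same algebra as before. For these $j$ we have $|\tilde a_j\tilde a_j'-1|\le9/32$. The first term in the bracket of (24) has real part at least $8/9$, and the second, if present, has positive real part. Consequently
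$$|\tilde y_j|\le\frac98\cdot\frac{32}{23}\,|\tilde y_{j-1}|^2\le2|\tilde y_{j-1}|^2 .$$
Starting from $2|\tilde y_J|\le1/4$, this gives $|\tilde y_{J+q}|\le4^{-2^q}$ on the whole disc. By Cauchy's estimate, $|\Delta^{(l)}y_{J+q}|\le4^{-2^q}(200N)^l$. Hence
$$\hat y_{J+q}\le4^{-2^q}(r+1)\,2^B(200N)^r\le4^{-2^q}\,2^B(400N)^r\le1 .$$
Together with (22), this proves (27).

By (26) and (27), $\hat y_0-y_0\le O(\log(nrB))$. Multiplying by $M\le\sqrt n$ proves (a).

For (b), note that $w(1)$ has $y_0=0$ and gap $n\le5M^2$. A feasible point with gap at most $n/10$ has dual objective value at least $M^2/2$, that is, $y_0\ge M/2$. Each step raises the largest value of $y_0$ found so far by $O(\log(nrB))$, and $M=\Omega(\sqrt n)$. $\square$

## 5. Concluding Remarks

The limit $\sqrt nL$ in theorem 2.2 is not a limit of the directions computed in [14]. For $r\ge\log^2(nL)$, the same directions with the damping factors in (9) give $O(\lceil\sqrt nL/\log r\rceil)$ iterations from a well-centered start. Theorem 4.1 shows that no other use of them guarantees a step of larger order. For a general starting point, the bound (15) with $\sigma=1$ grows at most like the square root of $f_{\max}(w^0)/f_{\min}(w^0)$. The corresponding bound stated in [14] is linear in this ratio.

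The lower bounds have a restricted scope. Theorem 4.1 concerns a single step. Corollary 4.2 concerns constant coefficients, and it measures gap reduction rather than input size. Theorem 4.3 concerns expansions at central points and a constant reduction of the gap. We have not proved a bound of order $\sqrt n\ln(1/\epsilon)/\log r$ for algorithms that choose both the expansion points and the coefficients freely.

Like [14], we count exact arithmetic operations and use a constant step size. The numerical constants have not been optimized, and we make no claim about practical performance.
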